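# The Last Iterate of Accelerated SGD without Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accelerated stochastic gradient method of Varre and Flammarion for non-strongly convex least squares in dimension $d$. Its averaged iterate forgets the initial condition at rate $\tilde\kappa/t^2$, where $\tilde\kappa$ is the statistical condition number. The known bound for its last iterate also requires bounded kurtosis. For plain SGD, such an assumption was recently shown to be unnecessary. We show that under acceleration it cannot be dropped for free, and we determine the price. In the worst case the last iterate loses a factor $(1+\theta\log^2 d)\,d^{\Theta(\theta)}$, where $\theta$ is the normalized ratio of the two step sizes. The loss is thus a power of the dimension at the recommended step sizes, and the best tuning gives the rate $\Theta(\tilde\kappa\log^2 d/t^2)$. We also give an anchored variant whose last iterate attains $\tilde\kappa/t^2$ with no kurtosis assumption.

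## 1 Introduction

Guarantees for stochastic gradient methods are easiest to prove for an average of the iterates. The last iterate is nevertheless the point that is usually returned, and it is the predictor on which the next sample is evaluated. For SGD on noiseless least squares, the two are now known to share the same worst-case rate $O(1/t)$ as soon as the features are bounded (Dereziński and Dong, 2026; Schliserman and Koren, 2026).

For accelerated methods the picture is incomplete. Varre and Flammarion (2022) introduced AcSGD, a version of Nesterov's method with two step sizes $\alpha$ and $\beta$. They proved that the bias of its averaged iterate is $O(\tilde\kappa R^2/t^2)$, where $R$ measures the size of the features. For the last iterate they assume a uniform kurtosis bound $\kappa$ and obtain $O(\kappa^2 d\operatorname{tr}H/t^2)$, where $H$ is the covariance. The two rates agree for Gaussian features. When one samples the equations of a square linear system with unit rows, they are $d/t^2$ and $d^3/t^2$.

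We ask whether the statistical condition number alone controls the last iterate of AcSGD. The results for SGD suggest that it should, but the answer is no.

The cause is specific to momentum. The error of AcSGD oscillates, so its direction carries information about the current time. Without a kurtosis bound, the direction of the gradient noise can depend on the direction of the error. A fixed distribution can therefore send the noise created at time $T-\tau$ into an eigendirection that forgets it in about $\tau$ steps. Contributions from many time scales then add up at time $T$, while remaining invisible on average.

**Contributions.** Let $\theta=\alpha\tilde\kappa/\beta$.

- In Section 3, we bound the last iterate of AcSGD without any kurtosis assumption. The loss relative to the averaged rate is $O\big((1+\theta\log^2d)\,d^{O(\theta)}\big)$, uniformly in time.
- In Section 4, we give an anchored method whose last iterate has bias $O(\tilde\kappa R^2/t^2)$ at every $t$.
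- In Section 5, we prove a matching lower bound for AcSGD. The loss is polynomial in $d$ for constant $\theta$, and the optimally tuned rate is $\Theta(\tilde\kappa R^2\log^2d/t^2)$.

### 1.1 Related Work

**Last iterate of SGD under interpolation.** Berthier et al. (2020) raised the question of an $O(1/t)$ last-iterate rate for bounded features. Varre et al. (2021) obtained it up to a logarithm with a reduced step size. Attia et al. (2025) proved bounds that lose a power of $t$ proportional to the step size. For quadratics these losses were removed by Dereziński and Dong (2026) and by Schliserman and Koren (2026). We show that for AcSGD a loss of the same form is real.

**Accelerated stochastic methods for least squares.** Jain et al. (2018) introduced $\tilde\kappa$ for strongly convex problems. Applying their method after regularization costs logarithmic factors and requires the horizon. Even et al. (2021) need no strong convexity, but their bound involves $\|x_0-x_*\|_{H^{-1}}$. More recent last-iterate analyses use Gaussian features (Ferbach et al., 2025) or a kurtosis-type model of the fourth moments (Yarotsky and Velikanov, 2024). The closest result to ours remains Theorem 3 of Varre and Flammarion (2022), whose time-invariant formulation and contraction estimate we reuse.

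**Maximal inequalities.** Our upper bound uses the weights of Coifman and Rochberg (1980), a lemma of Gallagher (1970), and the variational form of the Rademacher–Menshov argument (Lewko and Lewko, 2012). We prove the versions we need. The squared logarithm is analogous to the constant $(p-1)^{-2}$ in the noncommutative maximal ergodic theorem of Junge and Xu (2007), which suggested it to us.

## 2 Setup: AcSGD and Its Assumptions

We observe i.i.d. samples $(a_t,b_t)\in\mathbb R^d\times\mathbb R$, $t\ge0$, and minimize $\mathcal R(x)=\frac12\mathbb E(\langle x,a\rangle-b)^2$. The covariance $H=\mathbb E[aa^\top]$ is invertible and $x_*$ is the minimizer. We write $\mathcal E(x)=\mathbb E\,\mathcal R(x)-\mathcal R(x_*)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Assumption 1 (Fourth moment).** $\mathbb E[\|a\|^2aa^\top]\preceq R^2H$.

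**Assumption 2 (Noise level).** $\mathbb E[(b-\langle x_*,a\rangle)^2aa^\top]\preceq\sigma^2H$.

**Assumption 3 (Statistical condition number).** $\mathbb E[\|a\|^2_{H^{-1}}aa^\top]\preceq\tilde\kappa H$.

**Discussion of assumptions.** These assumptions imply $H\preceq R^2I$ and $\tilde\kappa\ge d$. We do not assume the kurtosis bound
$$\mathbb E[\langle a,Xa\rangle aa^\top]\preceq\kappa\operatorname{tr}(XH)\,H\qquad\text{for all }X\succeq0.$$
That bound controls the covariance of the gradient noise by the current risk, whatever the direction of the error. It implies Assumptions 1 and 3 with $R^2=\kappa\operatorname{tr}H$ and $\tilde\kappa=\kappa d$.

**The algorithm.** Let $\nabla_t=a_t(\langle a_t,x_t\rangle-b_t)$. AcSGD starts from $z_0=x_0$ and iterates
$$y_{t+1}=x_t-\beta\nabla_t,\qquad z_{t+1}=z_t-\alpha(t+1)\nabla_t,\qquad (t+2)x_{t+1}=(t+1)y_{t+1}+z_{t+1}.\tag{1}$$

**Step sizes.** We call $\alpha,\beta>0$ *admissible* if
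$$(\alpha+2\beta)R^2\le1\qquad\text{and}\qquad\theta:=\frac{\alpha\tilde\kappa}{\beta}\le\frac12 .$$
On this range, Theorem 1 of Varre and Flammarion (2022) bounds the bias of the weighted average by $12\|x_0-x_*\|^2/(\alpha T^2)$. Their recommended choice is
$$\beta=\frac1{3R^2},\qquad\alpha=\frac1{6\tilde\kappa R^2},\tag{2}$$
for which $\theta=1/2$. Throughout we set
$$\ell=\beta/\alpha=\tilde\kappa/\theta\ge2,\qquad\mathcal V=(\alpha+2\beta)\operatorname{tr}H+2d/\ell .$$

## 3 Convergence of the Last Iterate

**Theorem 1.** *Under Assumptions 1–3 and with admissible step sizes, algorithm (1) satisfies, for every $T\ge0$,*
$$\mathcal E(x_T)\le\min\Big\{\frac{\Gamma_T}{\alpha(T+1)^2},\ \frac2{\beta(T+1)}\Big\}\|x_0-x_*\|^2+\mathcal V\sigma^2,$$
*where*
$$\Gamma_T=C\min\Big\{(1+\theta\log^2d)\,d^{C\theta},\ \ (1+T/\ell)^{C\theta}\Big\}.$$

The proof is in Appendix B.1. We make three comments.

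- The theorem has the same assumptions and the same step-size range as the known bound for the averaged iterate.
- The loss is governed by $\theta$, so the gradient step $\beta$ need not be reduced. Taking $\theta$ of order $1/\log^2(2d)$ makes $\Gamma_T=O(1)$ for all $T$.
- The second term of the minimum shows that the bias never exceeds the $1/(\beta T)$ rate of SGD.

## 4 Removing the Loss by Anchoring

Consider the following variant, again started from $z_0=x_0$:
$$\begin{aligned}y_{t+1}&=x_t-\beta\nabla_t,\\ z_{t+1}&=z_t-\frac{\alpha(t+1)}2\nabla_t+\frac{x_0-z_t}{t+2},\\ (t+3)x_{t+1}&=(t+1)y_{t+1}+2z_{t+1}.\end{aligned}\tag{3}$$
It combines Nesterov's classical coupling weights with a pull of $z_t$ toward the starting point. Such anchoring goes back to Halpern (1967); see Alacaoglu et al. (2025) for its use in SGD.

**Theorem 2.** *Under Assumptions 1–3 and with admissible step sizes, algorithm (3) satisfies, for every $T\ge0$,*
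$$\mathcal E(x_T)\le\min\Big\{\frac{16}{\alpha(T+2)^2},\ \frac4{\beta(T+2)}\Big\}\|x_0-x_*\|^2+\mathcal V\sigma^2 .$$

The proof is in Appendix B.2. With the step sizes (2), the bias at every query point is at most $96\,\tilde\kappa R^2\|x_0-x_*\|^2/(T+2)^2$. Up to a constant, this is never worse than the kurtosis-based rate. For a square system with unit rows, it improves that rate from $d^3/T^2$ to $d/T^2$.

## 5 Lower Bound and Open Questions

Fix $d$, $R$ and $\tilde\kappa\ge d$. Let $\mathcal P$ be the class of noiseless problems ($\sigma=0$) in $\mathbb R^d$ that satisfy Assumptions 1 and 3 and have $\|x_0-x_*\|=1$.

**Theorem 3.** *Let $d\ge36$ and run algorithm (1) with any admissible step sizes.*

*(a) For some problem in $\mathcal P$ and some $T\le Cd/(\alpha R^2)$,*
$$\mathcal E(x_T)\ge\frac{c\,d^{c\theta}}{\alpha(T+1)^2}.$$

*(b) For some problem in $\mathcal P$ and some $T$,*
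$$\mathcal E(x_T)\ge\frac{c\,\theta\,(\log d)^2\,d^{c\theta}}{\alpha(T+1)^2}.$$

*In both problems, $\|a\|^2\le R^2$ and $\|a\|^2_{H^{-1}}\le\tilde\kappa$ almost surely. If $\tilde\kappa=d$, the samples are uniformly drawn equations of an invertible $d\times d$ system.*

The proof is in Appendix B.3. Together with Theorem 1, it answers our question.

**Corollary 4.** *Let $d\ge36$ and $\Lambda=\sup_{\mathcal P}\sup_T\alpha(T+1)^2\mathcal E(x_T)$ for algorithm (1). For all admissible step sizes,*
$$c\,(1+\theta\log^2d)\,d^{c\theta}\ \le\ \Lambda\ \le\ C\,(1+\theta\log^2d)\,d^{C\theta}.$$
*Moreover,*
$$c\,\tilde\kappa R^2\log^2d\ \le\inf_{\alpha,\beta\text{ admissible}}\ \sup_{\mathcal P}\ \sup_T\ (T+1)^2\,\mathcal E(x_T)\ \le\ C\,\tilde\kappa R^2\log^2d .$$

*Proof.* The first claim combines Theorems 1 and 3. For the second, the lower bound follows from $\theta/\alpha=\tilde\kappa/\beta\ge2\tilde\kappa R^2$. The upper bound is attained by $\beta=1/(3R^2)$ and $\theta=1/\log^2d$. ∎

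For example, take $\tilde\kappa=d$ and the step sizes (2). At some time $T=O(d^2)$, the last iterate has risk at least $c\,d^{1+c}R^2/T^2$, while the averaged iterate has risk at most $72\,dR^2/T^2$. Part (a) also shows that the factor $(1+T/\ell)^{C\theta}$ in Theorem 1 is sharp, up to the value of the constants, when $\beta R^2$ is of order one.

Two questions remain open. First, we do not identify the constant in the exponent of $d^{\Theta(\theta)}$. Our lower bound gives a very small one, so the polynomial loss is an asymptotic worst-case statement. Second, the lower bound concerns the coupling weights of (1). We do not know whether Theorem 2 survives if the anchor is deleted from (3).

## 6 Proof Technique

**Time rescaling.** As in Flammarion and Bach (2015) and Varre and Flammarion (2022), the error $u_t=(t+1)(x_t-x_*)$ follows a linear recursion with i.i.d. coefficients. It splits into a bias process and a variance process, and only the bias is difficult.

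For the bias process, normalize $\|x_0-x_*\|=1$, put $\xi=H^{-1/2}a$, and define
$$\Sigma_t=\alpha H^{1/2}\,\mathbb E[u_tu_t^\top]\,H^{1/2},\qquad F_t=\operatorname{tr}\Sigma_t,\qquad\Phi(X)=\mathbb E[\langle\xi,X\xi\rangle\,\xi\xi^\top].$$
On a noiseless problem, $F_t=2\alpha(t+1)^2\mathcal E(x_t)$. Appendix A shows that
$$\Sigma_t=\psi_t\psi_t^\top+\sum_{\tau=1}^tK_\tau\big(\Phi(\Sigma_{t-\tau})-\Sigma_{t-\tau}\big)K_\tau.\tag{4}$$
Here $\psi_t$ is the rescaled trajectory with exact gradients, and $K_\tau$ is a polynomial in $H$.

**Generations of noise.** We work with nonnegative functions $f_t(\xi)$ on $\mathbb Z\times\mathbb R^d$ that vanish for $t<0$. Let $g_t(\xi)=\langle\xi,\psi_t\rangle^2$, with $\psi_t=0$ for $t<0$, and define
$$(\mathcal Lf)_t(\xi)=\sum_{\tau\ge1}\mathbb E_{\xi'}\big[\langle\xi,K_\tau\xi'\rangle^2f_{t-\tau}(\xi')\big],$$
where $\xi'$ is a whitened feature. Dropping the negative term in (4) and iterating gives
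$$F_T=\mathbb E\langle\xi,\Sigma_T\xi\rangle\le\sum_{n\ge0}\mathbb E\,(\mathcal L^ng)_T(\xi).\tag{5}$$

**Maximal functions.** Define the backward maximal function and a size by
$$(Mf)_t=\sup_{h\ge1}\frac1h\sum_{\tau=0}^{h-1}f_{t-\tau},\qquad[f]_t=\sup_\mu\int f_t\,d\mu .$$
The second supremum is over *sub-isotropic* measures, that is, positive measures with $\int\xi\xi^\top d\mu\preceq I$. We call $f$ *slow* if $f_{t-\tau}\le2f_t$ for all $t$ and all integers $0\le\tau\le\ell$.

The first lemma is the source of the squared logarithm.

**Lemma 5 (Maximal inequality).** *For every $t$, $[Mg]_t\le C\log^2(2d)$.*

The second shows that each generation of noise involves the maximal function with weight $\theta$.

**Lemma 6 (One generation).** *There is an absolute constant $C_0$ such that every slow $f$ satisfies*
$$[\mathcal Lf]_t\le\tfrac23[f]_t+C_0\,\theta\,[Mf]_t .$$

To iterate Lemma 6, we dominate $g$ by a function that controls its own maximal function.

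**Lemma 7 (Majorants).** *For $0<\epsilon\le1/2$ there are slow functions $G$ and $W$ with*
$$g\le G,\qquad MG\le W,\qquad MW\le\frac4\epsilon W,$$
*such that, for all $T\ge0$,*
$$[G]_T\le C,\qquad[W]_T\le C\min\big\{d^\epsilon\log^2(2d),\ \epsilon^{-1}(1+T/\ell)^\epsilon\big\}.$$

**Lower bound.** We group eigendirections into *clocks*, in which the error passes through a list of orthogonal directions as time advances. The features connect clocks with different lifetimes. Each subset $S$ of $J\asymp\log d$ time scales gives a route for the noise and contributes $(c\theta)^{|S|}$ to $F_T$. The total is $(1+c\theta)^J$. Feeding many such systems from widely separated frequencies adds the factor $\theta\log^2d$.

## 7 Conclusion

The statistical condition number controls the averaged iterate of AcSGD, but not its last iterate. The worst-case loss is $(1+\theta\log^2d)\,d^{\Theta(\theta)}$, in contrast with plain SGD, which has no such loss. Tuning reduces the loss to $\log^2d$ and no further, while anchoring removes it. It would be interesting to know which other momentum methods concentrate their noise in this way.

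## A Further Setup and Preliminaries

**Organization.** Appendix A derives the recursions and some basic bounds. Appendix B proves the three theorems. Appendix C proves Lemmas 5–7. Appendix D proves the scalar Lemmas 8 and 9.

### A.1 Recursion after rescaling

Let $\pi_t=t+1$, $u_t=\pi_t(x_t-x_*)$, $v_t=\pi_{t-1}(y_t-x_*)$ with $v_0=0$, and $w_t=z_t-x_*$. Then (1) reads
$$v_{t+1}=u_t-\beta\pi_t\nabla_t,\qquad w_{t+1}=w_t-\alpha\pi_t\nabla_t,\qquad u_t=v_t+w_t.\tag{6}$$
With $\eta_t=b_t-\langle a_t,x_*\rangle$, we have $\pi_t\nabla_t=Hu_t+H^{1/2}\Delta_t$, where
$$\Delta_t=(\xi_t\xi_t^\top-I)H^{1/2}u_t-\pi_t\eta_t\xi_t$$
is a martingale difference.

For $\lambda>0$, write $\bar\alpha=\alpha\lambda$ and $\bar\beta=\beta\lambda$. Define $p_{-1}=0$, $p_0=1$ and
$$p_{t+1}=(2-\bar\alpha-\bar\beta)p_t-(1-\bar\beta)p_{t-1}.\tag{7}$$
Set $q_t(\lambda)=\sqrt{\bar\alpha}\,p_t$ and, for $\tau\ge1$,
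$$K_\tau(\lambda)=\bar\alpha p_{\tau-1}+\bar\beta(p_{\tau-1}-p_{\tau-2})=-(p_\tau-2p_{\tau-1}+p_{\tau-2}).$$

Consider an eigendirection with $\Delta\equiv0$. The initial condition $(v_0,w_0)=(0,1)$ gives $u_t=p_t$, and the initial condition $(1,0)$ gives $u_t=p_t-p_{t-1}$. By superposition, with $\psi_t=q_t(H)w_0$ and $K_\tau=K_\tau(H)$,
$$H^{1/2}u_t=\alpha^{-1/2}\psi_t-\sum_{\tau=1}^tK_\tau\Delta_{t-\tau}.\tag{8}$$

The bias process $u^{\rm b}$ is obtained by setting $\eta_t=0$, and the variance process $u^{\rm v}$ by setting $w_0=0$. Since $u=u^{\rm b}+u^{\rm v}$,
$$\mathcal E(x_T)\le\pi_T^{-2}\big(\mathbb E\|u_T^{\rm b}\|_H^2+\mathbb E\|u_T^{\rm v}\|_H^2\big).\tag{9}$$
The terms of (8) are uncorrelated, which gives (4). Note that $\Phi(X)-X=\mathbb E[(\xi\xi^\top-I)X(\xi\xi^\top-I)]\succeq0$ for $X\succeq0$. Every summand of (4) is therefore positive semidefinite.

### A.2 Scalar estimates

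**Lemma 8.** *Let $0<\lambda\le R^2$.*

*(a) $\sum_{\tau\ge1}K_\tau(\lambda)^2\le\frac13\big((\alpha+2\beta)\lambda+2/\ell\big)$ and $\sum_{t\ge0}(q_t-q_{t-1})^2\le\frac2{3\ell}$.*

*(b) There is $\hat q_\lambda\in L^1[0,2\pi)$ with $\|\hat q_\lambda\|_1^2\le4/3$ such that $q_t=\int e^{\mathrm itx}\hat q_\lambda(x)\,dx$ for $t\ge0$. In particular, $q_t^2\le4/3$.*

*(c) There is $\gamma\in(0,1)$ such that $K_\tau(\lambda)^2\le\frac C\ell\,\gamma(1-\gamma)^\tau$ for all $\tau>\ell$.*

**Lemma 9.** *For every $0<\omega\le c/\ell$ there is $\lambda\in(0,2\omega^2/\alpha]$ such that, for all $t\ge1$, both $q_t(\lambda)$ and $K_t(\lambda)/\omega$ are within $C\ell\omega$ of $e^{-\ell\omega^2t/2}\sin(\omega t)$.*

We say that this eigenvalue $\lambda$ has *frequency* $\omega$.

### A.3 Basic bounds

Assumptions 1 and 3 say that $\Phi(H)\preceq R^2I$ and $\Phi(I)\preceq\tilde\kappa I$. Lemma 8(a) then gives $\Phi(\sum_\tau K_\tau^2)\preceq\frac13(1+2\theta)I\preceq\frac23I$. The map $\Phi$ is self-adjoint for the trace inner product. Hence the positive map $\mathcal N(X)=\sum_{\tau\ge1}K_\tau\Phi(X)K_\tau$ satisfies
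$$\operatorname{tr}\mathcal N(X)\le\tfrac23\operatorname{tr}X\qquad\text{for }X\succeq0.$$
This is the contraction estimate of Varre and Flammarion (2022). Taking traces in (4), summing over $t$ and using $\|\psi_t\|^2\le4/3$ gives a version of their averaged bound:
$$\sum_{t=0}^TF_t\le4(T+1).\tag{10}$$

**Lemma 10.** *Let $X_t,Y\succeq0$ satisfy $X_t\preceq Y+\sum_{\tau=1}^tK_\tau\Phi(X_{t-\tau})K_\tau$ for $0\le t\le T$. Then $\operatorname{tr}X_T\le3\operatorname{tr}Y$.*

*Proof.* By induction on $t$, $X_t\preceq\sum_{n\ge0}\mathcal N^n(Y)$. ∎

For $t\le T$, the matrix $\psi_t\psi_t^\top$ is at most $\frac43I$. By Cauchy–Schwarz it is also at most $(T+1)\sum_{s\ge0}(\psi_s-\psi_{s-1})(\psi_s-\psi_{s-1})^\top$. Lemmas 10 and 8(a) therefore give
$$F_T\le\min\{4d,\ 2(T+1)/\ell\}.\tag{11}$$

For the variance process, let $X_t=H^{1/2}\mathbb E[u^{\rm v}_t(u^{\rm v}_t)^\top]H^{1/2}$. The vector $u^{\rm v}_t$ is centered and independent of sample $t$. The cross terms in $\mathbb E[\Delta_t\Delta_t^\top]$ thus vanish, and $\mathbb E[\Delta_t\Delta_t^\top]\preceq\Phi(X_t)+\pi_t^2\sigma^2I$. Lemma 10 with $Y=\pi_T^2\sigma^2\sum_\tau K_\tau^2$ gives
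$$\mathbb E\|u_T^{\rm v}\|_H^2\le\pi_T^2\,\mathcal V\sigma^2.\tag{12}$$
This argument applies to (6) with any positive nondecreasing weights $\pi_t$.

## B Proof of the Main Results

### B.1 Proof of Theorem 1

By (9), (11) and (12), it suffices to prove $F_T\le\Gamma_T$. Let $\epsilon=24C_0\theta$. If $\epsilon>1/2$, then $48C_0\theta>1$ and the claim follows from (11).

Otherwise, take $G$ and $W$ from Lemma 7. The operator $\mathcal L$ is positive and commutes with time shifts. It therefore preserves slowness and satisfies $M\mathcal Lf\le\mathcal LMf$. It follows that
$$M\mathcal L^nG\le\mathcal L^nW,\qquad M\mathcal L^nW\le\tfrac4\epsilon\mathcal L^nW .$$
Lemma 6 now gives
$$[\mathcal L^{n+1}W]_T\le\tfrac56[\mathcal L^nW]_T,\qquad[\mathcal L^{n+1}G]_T\le\tfrac23[\mathcal L^nG]_T+C_0\theta\,[\mathcal L^nW]_T .$$
The law of $\xi$ is sub-isotropic, so (5) yields
$$F_T\le\sum_{n\ge0}[\mathcal L^nG]_T\le3[G]_T+18C_0\theta\,[W]_T .$$
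Inserting the bounds of Lemma 7 gives $F_T\le\Gamma_T$. ∎

### B.2 Proof of Theorem 2

Now take $\pi_t=(t+1)(t+2)/2$, $u_t=\pi_t(x_t-x_*)$, $v_t=\pi_{t-1}(y_t-x_*)$ and $w_t=(t+1)(z_t-x_*)$. Algorithm (3) becomes
$$v_{t+1}=u_t-\beta\pi_t\nabla_t,\qquad w_{t+1}=w_t-\alpha\pi_t\nabla_t+(x_0-x_*),\qquad u_t=v_t+w_t .$$
This is (6) with the initial condition injected again at every step. The bounds (9) and (12) still hold.

By linearity, $u_T^{\rm b}$ is a sum of $T+1$ bias processes of AcSGD, started at the times $s=0,\dots,T$ and driven by the same samples. Since the samples are i.i.d., the process started at $s$ has the law of the AcSGD bias process at time $T-s$. By Cauchy–Schwarz, (10) and (11),
$$\frac{\mathbb E\|u_T^{\rm b}\|_H^2}{\|x_0-x_*\|^2}\le\frac{T+1}\alpha\sum_{t=0}^TF_t\le(T+1)^2\min\Big\{\frac4\alpha,\ \frac{T+2}\beta\Big\}.$$
Dividing by $\pi_T^2$ completes the proof. ∎

### B.3 Proof of Theorem 3

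Let $J\ge0$ be the largest integer with $2^J(2^J+1)(2^{J+3}+1)\le d/2$, so that $d\asymp8^J$. Put $N=2^{J+2}$ and $m=2N+1$. A large integer $h$ will serve as the unit of time.

**The distribution.** Given $0\prec H\preceq(R^2/\tilde\kappa)I$ and an orthonormal basis $f_1,\dots,f_d$, let
$$a=\sqrt{\tilde\kappa}\,H^{1/2}f_i\quad\text{with probability }1/\tilde\kappa\text{ for each }i,$$
and let $a=0$ with the remaining probability. Put $b=\langle a,x_*\rangle$. The covariance is $H$, the almost sure bounds of the theorem hold, and
$$\Phi(X)=\tilde\kappa\sum_i\langle f_i,Xf_i\rangle f_if_i^\top .$$

The construction takes place in an $H$-invariant subspace $V$ of dimension at most $d/2$, spanned by some of the $f_i$. On $V^\perp$ we set $H=(R^2/\tilde\kappa)I$. The constants $R^2$ and $\tilde\kappa$ are then the smallest possible for this distribution.

**Links.** To *link* two orthonormal vectors $\tilde\phi,\phi\in V$ means to include $(\tilde\phi\pm\phi)/\sqrt2$ in the basis. The vectors we link will be mutually orthogonal and each will be used at most once. The basis can thus be completed, first in $V$ and then in $V^\perp$.

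A vector $y\in V$ has at most $\tilde\kappa/2$ nonzero coordinates in this basis. By Cauchy–Schwarz, $\langle y,Xy\rangle\le\frac12\langle y,\Phi(X)y\rangle$ for $X\succeq0$. If in addition $y\perp\tilde\phi$, keeping only the two basis vectors of the link gives
$$\langle y,(\Phi(X)-X)y\rangle\ge\frac{\tilde\kappa}4\langle y,\phi\rangle^2\langle\tilde\phi,X\tilde\phi\rangle.$$

Suppose now that $\phi$ and $\phi'$ lie in an $H$-invariant subspace of $V$ orthogonal to $\tilde\phi$, and take $y=K_{t-s}\phi'$. In (4), the time $s<t$ then contributes at least
$$\frac{\tilde\kappa}4\,\langle\phi',K_{t-s}\phi\rangle^2\,\langle\tilde\phi,\Sigma_s\tilde\phi\rangle\tag{13}$$
to $\langle\phi',\Sigma_t\phi'\rangle$.

**Clocks.** A *clock with carrier $\nu$* is the span of $m$ eigenvectors of $H$, indexed by $|k|\le N$, with frequencies $\nu+2\pi k/(mh)$. It contains the orthonormal vectors
$$\phi_n(k)=\sqrt{2/m}\,\cos(2\pi kn/m),\qquad1\le n\le N .$$
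Call $\nu$ *good* if $e(\nu):=\ell\nu+1/(h\nu)$ is below a sufficiently small absolute constant. The frequencies of the clock are then $\nu(1+O(e(\nu)))$.

The vectors $\phi_n$ are even in $k$. Hence, by Lemma 9, both $\langle\phi_{n'},q_\tau(H)\phi_n\rangle$ and $\langle\phi_{n'},K_\tau\phi_n\rangle/\nu$ equal
$$e^{-\ell\nu^2\tau/2}\,\sin(\nu\tau)\,\chi_{n,n'}(\tau/h)+O(e(\nu))\tag{14}$$
uniformly in $\tau\ge1$, where
$$\chi_{n,n'}(x)=\sum_{|k|\le N}\phi_n(k)\phi_{n'}(k)\cos(2\pi kx/m).$$

The function $\chi_{n,n'}$ is $m$-periodic and $\pi$-Lipschitz. For $n'<n$, the product-to-sum formula gives $\chi_{n,n'}(n-n')=1/2$, because none of $2n$, $2n'$ and $2(n-n')$ is divisible by $m$. So $\chi_{n,n'}\ge1/4$ within distance $1/15$ of $n-n'+m\mathbb Z$.

Let $c_1=1/200$, which is smaller than $1/(40e)$. Every good carrier has the following two properties.

- **(P1)** Let $n'<n$ and $1\le\tau\le2/(\ell\nu^2)$. Suppose that $\tau$ is within $h/15$ of $(n-n')h$ modulo $mh$, and that $|\sin\nu\tau|\ge1/10$. Then both quantities in (14) have modulus at least $c_1$.
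- **(P2)** Fix any phase $y$ and any run of at least $h/20$ consecutive integers $\tau$. Then at least two thirds of them satisfy $|\sin(\nu\tau+y)|\ge1/10$.

For (P2), note that a run of length $L$ contains at most $(L\nu/\pi+2)(0.21/\nu+1)$ exceptions. This is at most $L/3$ when $\nu$ and $1/(h\nu)$ are small.

**Cascades.** Let $t_0\ge0$ be a multiple of $mh$. For $1\le n<N$, define the disjoint time windows
$$I_n=\{t\in\mathbb Z:\ |t-t_0-(N-n)h|\le h/30\}.$$
Each has at least $h/20$ elements, and a smaller $n$ means a later window. Let $B_j=\{n:2^j\le n<2^{j+1}\}$ and $\nu_j=(\ell2^jh)^{-1/2}$.

For $S\subseteq\{1,\dots,J\}$, put $j(S)=\min S$, with $j(\emptyset)=J+1$. A *cascade* consists of mutually orthogonal clocks indexed by these sets $S$, with vectors $\phi_n^S$. Clock $S\ne\emptyset$ has carrier $\nu_{j(S)}$. The carrier of the *root* $S=\emptyset$ is chosen later.

For every $S$, every $1\le j<j(S)$ and every $n\in B_j$, we link $\phi_n^S$ with $\phi_n^{S\cup\{j\}}$. A vector $\phi_n^S$ occurs as the first member of a link only if $n<2^{j(S)}$. It occurs as the second member only if $S\neq\emptyset$ and $n\in B_{j(S)}$. So no vector is used twice.

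**Lemma 11 (Amplification).** *Assume that all carriers are good. Suppose that, for every $n<2^{J+1}$, the bound $\langle\phi^\emptyset_n,\Sigma_t\phi^\emptyset_n\rangle\ge A$ holds for at least two thirds of the $t\in I_n$. Let $c_2=c_1^2/240$. Then*
$$\langle\phi_n^S,\Sigma_t\phi_n^S\rangle\ge A\,(c_2\theta)^{|S|}\qquad\text{for all }S\ne\emptyset,\ n<2^{j(S)},\ t\in I_n .$$

*Proof.* We use induction on the size of the set. Let $S'=S\cup\{j\}$ with $j<j(S)$, and let $n'<2^j$ and $t\in I_{n'}$.

Fix $n\in B_j$. The bound $\langle\phi_n^S,\Sigma_s\phi_n^S\rangle\ge A(c_2\theta)^{|S|}$ holds for at least two thirds of the $s\in I_n$. Since $1\le t-s\le2^{j+1}h=2/(\ell\nu_j^2)$, properties (P1) and (P2) give $\langle\phi_{n'}^{S'},K_{t-s}\phi_n^{S'}\rangle^2\ge c_1^2\nu_j^2$ for at least two thirds of the $s\in I_n$. Both bounds therefore hold for at least $h/60$ values of $s$.

Summing (13) over these times and over $n\in B_j$ gives
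$$\langle\phi_{n'}^{S'},\Sigma_t\phi_{n'}^{S'}\rangle\ge\frac{\tilde\kappa}4\cdot2^j\cdot\frac h{60}\cdot c_1^2\nu_j^2\cdot A(c_2\theta)^{|S|}=A(c_2\theta)^{|S|+1}.\qquad∎$$

**Proof of (a).** Use one cascade, with $t_0=0$, root carrier $\nu_{J+2}$ and $x_0-x_*=\phi_N^\emptyset$. Take $h=\lceil C_1N/(\alpha R^2)\rceil$ for a large absolute constant $C_1$. Since $\beta R^2\le1$, we have $h\ge C_1N\ell$.

Then $e(\nu_j)\le2/\sqrt{C_1}$ for $1\le j\le J+2$, so all carriers are good. By Lemma 9, the eigenvalues on $V$ are at most $8\nu_1^2/\alpha=4/(\alpha\ell h)\le R^2/\tilde\kappa$, as required.

We have $\Sigma_t\succeq\psi_t\psi_t^\top$ with $\psi_t=q_t(H)\phi^\emptyset_N$. By (P1) and (P2), the hypothesis of Lemma 11 holds with $A=c_1^2$. Choose $T\in I_1$ at which the bound for the root holds. Then
$$F_T\ge\sum_S\langle\phi_1^S,\Sigma_T\phi_1^S\rangle\ge c_1^2(1+c_2\theta)^J\ge c\,d^{c\theta},$$
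and $T\le Nh\le Cd/(\alpha R^2)$. ∎

**Proof of (b).** Let $r=2^J$. Use $r$ cascades, indexed by $i$, and $r$ further *source* clocks, indexed by $l$. Their total dimension is $rm(2^J+1)\le d/2$.

Let $Q$ be a large integer, let $P$ be a large multiple of $Q^{2r+1}$, and set
$$t_0=Pmh,\qquad\Omega_l=2\pi Q^{2l},\qquad\delta_i=Q^{-2i-1},\qquad\nu_*=(\ell t_0)^{-1/2}.$$
Source $l$ has carrier $\nu_*+\Omega_l/t_0$ and vectors $\phi_n^l$. The root of cascade $i$ has carrier $(\ell\delta_it_0)^{-1/2}$ and vectors $\phi_n^{i,\emptyset}$.

For an orthogonal $r\times r$ matrix $O$, put $\tilde\phi_n^i=\sum_lO_{li}\phi_n^l$. For every $i$ and every $n\in B_{J+1}$, link $\tilde\phi_n^i$ with $\phi_n^{i,\emptyset}$, which has not been used so far. Start from $x_0-x_*=r^{-1/2}\sum_l\phi_N^l$.

Below, $o(1)$ refers to letting $h\to\infty$ and then $P\to\infty$, with $Q$ fixed. As $h\to\infty$, every carrier is of order $h^{-1/2}$. All carriers are then good, and all eigenvalues on $V$ tend to zero.

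*The signal from the sources.* Let $Z_i(x)=r^{-1/2}\sum_lO_{li}e^{\mathrm i\Omega_lx}$, which is $1$-periodic. By (14),
$$\langle\tilde\phi_n^i,\psi_s\rangle=e^{-s/(2t_0)}\,\chi_{N,n}(s/h)\,\operatorname{Im}\big(e^{\mathrm i\nu_*s}Z_i(s/t_0)\big)+o(1).$$
Fix $n\in B_{J+1}$ and an integer $1\le p\le\delta_iP$. On the shifted window $I_n-pmh$ we have
$$1\le s\le t_0,\qquad\chi_{N,n}(s/h)\ge\tfrac14,\qquad Z_i(s/t_0)=Z_i(-p/P)+o(1).$$
By (P2), at least two thirds of the times $s$ in this window satisfy
$$\langle\tilde\phi_n^i,\Sigma_s\tilde\phi_n^i\rangle\ge\langle\tilde\phi_n^i,\psi_s\rangle^2\ge c_1^2|Z_i(-p/P)|^2-o(1).$$

*Transfer to the roots.* Let $n'<2^{J+1}$ and $t\in I_{n'}$. For $s\in I_n-pmh$ we have $1\le t-s\le2\delta_it_0$. By (P1) and (P2), at least two thirds of these $s$ satisfy
$$\langle\phi_{n'}^{i,\emptyset},K_{t-s}\phi_n^{i,\emptyset}\rangle^2\ge\frac{c_1^2}{\ell\delta_it_0}.$$
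Sum (13) over $n\in B_{J+1}$, over $p$, and over the at least $h/60$ times in each window at which both bounds hold. Since $2^{J+1}\ge m/5$, we obtain
$$\langle\phi_{n'}^{i,\emptyset},\Sigma_t\phi_{n'}^{i,\emptyset}\rangle\ge A_i,\qquad A_i:=c\,\theta\Big(\frac1{\delta_i}\int_0^{\delta_i}|Z_i(-x)|^2dx-o(1)\Big).$$

*Choice of $O$.* As $Q\to\infty$, the mean of $e^{-\mathrm i\Omega_lx}$ over $[0,\delta_i]$ tends to $1$ if $l\le i$ and to $0$ otherwise. Let $U$ be the triangular matrix with entries $U_{li}=\mathbf 1_{l\le i}$. By Jensen's inequality and Cauchy–Schwarz,
$$\liminf_{Q\to\infty}\sum_i\frac1{\delta_i}\int_0^{\delta_i}|Z_i(-x)|^2dx\ \ge\ \frac1r\sum_i\Big(\sum_{l\le i}O_{li}\Big)^2\ \ge\ \frac{(\operatorname{tr}O^\top U)^2}{r^2}.$$

Take $O$ to be the polar factor of $U$, so that $\operatorname{tr}O^\top U$ is the sum of the singular values of $U$. These are classical, since $U^\top U=(\min\{i,j\})_{ij}$ is the inverse of a second-difference matrix. They give
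$$\operatorname{tr}O^\top U=\sum_{l=1}^r\Big(2\sin\frac{(2l-1)\pi}{4r+2}\Big)^{-1}\ge\frac r\pi\log(2r+1).$$

Choosing $Q$, then $P$, then $h$ large enough gives $\sum_iA_i\ge c\,\theta\log^2(2r+1)$. Apply Lemma 11 to each cascade. For any $T\in I_1$,
$$F_T\ge(1+c_2\theta)^J\sum_iA_i\ge c\,\theta\,(\log d)^2\,d^{c\theta}.\qquad∎$$

## C Maximal Functions and Majorants

### C.1 Proof of Lemma 5

Fix $t\ge0$ and a sub-isotropic measure $\mu$. Work in an eigenbasis of $H$, with eigenvalues $\lambda_j$. For each $\xi$, define a complex measure on $[0,2\pi)$ by
$$X(dx)=e^{\mathrm itx}\sum_j\xi_j\,w_{0,j}\,\hat q_{\lambda_j}(x)\,dx .$$
Let $\hat X(\tau)=\int e^{-\mathrm i\tau x}X(dx)$. By Lemma 8(b), $g_{t-\tau}\le|\hat X(\tau)|^2$ for all $\tau\ge0$. Let $\|X\|_{\rm var}^2$ be the supremum of $\sum_I|X(I)|^2$ over finite families of disjoint intervals $I$.

*Step 1: reduction to the square variation.* Fix $h\ge1$ and put $\delta=\pi/h$. For $0\le\tau<h$, the $\tau$-th Fourier coefficient of the periodic function $x\mapsto X([x,x+\delta))$ has modulus at least $\delta|\hat X(\tau)|/\pi^2$. By Parseval's identity,
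$$\frac{2\delta^2}{\pi^3}\sum_{\tau=0}^{h-1}|\hat X(\tau)|^2\le\int_0^\delta\sum_{k=0}^{2h-1}\big|X([x+k\delta,\,x+(k+1)\delta))\big|^2dx\le2\delta\|X\|_{\rm var}^2 .$$
The factor $2$ accounts for the arc that wraps around. Hence $(Mg)_t\le\pi^2\|X\|_{\rm var}^2$.

*Step 2: dyadic decomposition.* The density $1+\sum_j|\hat q_{\lambda_j}|$ has total mass at most $9d$. Let $\mathcal D_n$ be the partition of $[0,2\pi)$ into $2^n$ intervals of equal mass for this density, and put $S_n^2=\sum_{I\in\mathcal D_n}|X(I)|^2$.

Up to a null set, every interval is a disjoint union of members of these partitions, with at most two from each $\mathcal D_n$. Minkowski's inequality thus gives $\|X\|_{\rm var}\le\sqrt2\sum_{n\ge0}S_n$.

Since $\mu$ is sub-isotropic and $\|w_0\|=1$,
$$\int S_n^2\,d\mu\le\sum_jw_{0,j}^2\sum_{I\in\mathcal D_n}\Big(\int_I|\hat q_{\lambda_j}|\Big)^2\le C\min\{1,\ d2^{-n}\}.$$
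Summing the square roots over $n$ bounds the $L^2(\mu)$ norm of $\|X\|_{\rm var}$ by $C\log(2d)$. ∎

### C.2 Proof of Lemma 6

Fix an eigenvalue $\lambda$. For the lags $\tau\le\ell$, we use slowness, Lemma 8(a) and $f\le Mf$. For the lags $\tau>\ell$, we use Lemma 8(c) together with
$$\sum_{\tau\ge0}\gamma(1-\gamma)^\tau f_{t-\tau}\le(Mf)_t.$$
The last inequality holds because a nonincreasing probability sequence is a mixture of uniform ones. Adding the two ranges gives
$$\sum_{\tau\ge1}K_\tau(\lambda)^2f_{t-\tau}\le\tfrac23(\alpha+2\beta)\lambda\,f_t+\frac{C_0}\ell(Mf)_t .$$

For sub-isotropic $\mu$, we have $\int\langle\xi,K_\tau\xi'\rangle^2d\mu(\xi)\le\sum_jK_\tau(\lambda_j)^2(\xi'_j)^2$. Therefore
$$[\mathcal Lf]_t\le\tfrac23(\alpha+2\beta)\,\mathbb E\big[\|a\|^2f_t(\xi)\big]+\frac{C_0}\ell\,\mathbb E\big[\|\xi\|^2(Mf)_t(\xi)\big].$$
By Assumptions 1 and 3, the law of $\xi$ weighted by $\|a\|^2/R^2$ or by $\|\xi\|^2/\tilde\kappa$ is sub-isotropic. The lemma follows from $(\alpha+2\beta)R^2\le1$ and $\tilde\kappa/\ell=\theta$. ∎

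### C.3 Proof of Lemma 7

*The function $G$.* Define
$$D(\xi)=\ell\sum_{s\ge0}\langle\xi,\psi_s-\psi_{s-1}\rangle^2,\qquad G_t=\frac4\ell\sum_{\tau\ge0}2^{-\tau/\ell}g_{t-\tau}+2D\,\mathbf 1_{t\ge0}.$$
For $0\le\tau\le\ell$, Cauchy–Schwarz gives $g_t\le2g_{t-\tau}+2D$. Averaging over these $\tau$ gives $g\le G$. We also have $G_{t-\tau}\le2^{\tau/\ell}G_t$, so $G$ is slow.

By Lemma 8, each $G_t$ is a positive semidefinite quadratic form of trace at most $C$. Hence $[G]_t\le C$ and $G_t(\xi)\le C\|\xi\|^2$. Sublinearity of $M$ and Lemma 5 give $[MG]_t\le C\log^2(2d)$.

*The function $W$.* Let $f=G^{1/(1-\epsilon)}$ and $W=(Mf)^{1-\epsilon}$. Then $W$ is slow, and $MG\le W$ by Jensen's inequality.

To bound $MW$, we follow Coifman and Rochberg. Fix $t$ and $h$, and let $f'=f\mathbf 1_{(t-2h,\,t]}$. Consider a backward window that ends at some $s\in(t-h,t]$ and reaches the time $t-2h$. It has length more than $h$, so extending it to end at $t$ at most doubles its length. Hence
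$$(Mf)_s\le(Mf')_s+2(Mf)_t\qquad\text{for }t-h<s\le t.$$

The one-sided maximal inequality of F. Riesz states that $\#\{s:(Mf')_s>y\}\le\|f'\|_1/y$ for all $y>0$. With $A=\|f'\|_1/h\le2(Mf)_t$, it gives
$$\frac1h\sum_{t-h<s\le t}(Mf')_s^{1-\epsilon}\le\int_0^\infty(1-\epsilon)y^{-\epsilon}\min\{1,A/y\}\,dy=\frac{A^{1-\epsilon}}\epsilon .$$
Combining the last two displays yields $MW\le2(1+1/\epsilon)W\le(4/\epsilon)W$.

*Bound in terms of the dimension.* From $G\le C\|\xi\|^2$ we get $W\le(C\|\xi\|^2)^\epsilon(MG)^{1-\epsilon}$. Hölder's inequality and $\int\|\xi\|^2d\mu\le d$ give $[W]_T\le Cd^\epsilon\log^2(2d)$.

*Bound in terms of the horizon.* In the supremum defining $W_T$, the windows of length $h\le\ell$ contribute at most $2G_T$. For $h>\ell$, let $Y_h=\sum_{T-h<s\le T+\ell}G_s$. Slowness gives $G_s\le2Y_h/\ell$ for $T-h<s\le T$, so this window contributes at most $(2/\ell)^\epsilon h^{\epsilon-1}Y_h$. Therefore
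$$W_T\le2G_T+2\ell^{-\epsilon}\sum_{0\le s\le T+\ell}\max\{\ell,\,T-s\}^{\epsilon-1}G_s .$$
Since $[G]_s\le C$, we conclude that $[W]_T\le C\epsilon^{-1}(1+T/\ell)^\epsilon$. ∎

## D Technical Lemmas

The characteristic roots $r_\pm$ of (7) satisfy
$$(1-r_+)(1-r_-)=\bar\alpha,\qquad(1-r_+)+(1-r_-)=\bar\alpha+\bar\beta .$$
Let $\zeta=(\bar\alpha+\bar\beta)/(2\sqrt{\bar\alpha})$. If $\zeta\ge1$ and $\lambda\le R^2$, both roots lie in $(0,1)$.

If $\zeta<1$, then $r_\pm=\varrho e^{\pm\mathrm i\omega}$ with $\varrho^2=1-\bar\beta$, and $1-r_+=\sqrt{\bar\alpha}\,(\zeta-\mathrm i\sqrt{1-\zeta^2})$. From $p_t=\operatorname{Im}(r_+^{t+1})/\operatorname{Im}r_+$ we obtain
$$q_t=\frac{\varrho^{t+1}\sin((t+1)\omega)}{\sqrt{1-\zeta^2}},\qquad K_\tau(\lambda)=\frac{\sqrt{\bar\alpha}\,\varrho^{\tau-1}\sin\big((\tau-1)\omega+2\arcsin\zeta\big)}{\sqrt{1-\zeta^2}}.\tag{15}$$

**Proof of Lemma 8(a).** Let $s_0=\sum_{t\ge0}p_t^2$, $s_1=\sum_{t\ge0}p_tp_{t-1}$ and $\Theta=4-\bar\alpha-2\bar\beta\ge3$. Multiplying (7) by $p_t$ and summing gives one linear equation in $s_0$ and $s_1$. Squaring (7) and summing gives a second. Their solution is
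$$s_0=\frac{2-\bar\beta}{\bar\alpha\bar\beta\Theta},\qquad s_0-s_1=\frac1{\bar\beta\Theta}.$$
Hence $\sum_t(q_t-q_{t-1})^2=2\bar\alpha(s_0-s_1)=2/(\ell\Theta)$. Also, as computed by Varre and Flammarion (2022),
$$\sum_\tau K_\tau(\lambda)^2=\bar\alpha^2s_0+2\bar\beta(\bar\alpha+\bar\beta)(s_0-s_1)=\frac{\bar\alpha+2\bar\beta+2/\ell}\Theta.\qquad∎$$

**Proof of Lemma 8(b).** Consider the positive definite form
$$E(x,x')=\tfrac\Theta4(x-x')^2+\tfrac{\bar\alpha}4(x+x')^2 .$$
Multiplying (7) by $p_{t+1}-p_{t-1}$ shows that every solution of (7) satisfies
$$E(p_{t+1},p_t)-E(p_t,p_{t-1})=-\tfrac{\bar\beta}2(p_{t+1}-p_{t-1})^2\le0.$$
Moreover $E(1,0)\le1$, and Cauchy–Schwarz gives $\bar\alpha x^2\le(1+\bar\alpha/\Theta)E(x,x')\le\frac43E(x,x')$.

In coordinates that are orthonormal for $E$, we can therefore write $q_t=e^\top B^te'$. Here $B$ is a contraction of spectral radius less than one, $\|e\|^2\le4/3$ and $\|e'\|\le1$.

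With $Z=e^{-\mathrm ix}B$, the Poisson kernel
$$\Pi(x)=\sum_{t\ge0}Z^t+\sum_{t\ge1}(Z^*)^t=(I-Z^*)^{-1}(I-B^*B)(I-Z)^{-1}$$
is positive semidefinite and has mean $I$. The function $\hat q_\lambda=\frac1{2\pi}e^\top\Pi e'$ has the required Fourier coefficients. By Cauchy–Schwarz, $\|\hat q_\lambda\|_1\le\|e\|\,\|e'\|$. ∎

**Proof of Lemma 8(c).** If $\zeta\le1/2$, then (15) gives
$$K_\tau(\lambda)^2\le\tfrac43\bar\alpha(1-\bar\beta)^{\tau-1}\le\tfrac8{3\ell}\,\bar\beta(1-\bar\beta)^\tau,$$
and we take $\gamma=\bar\beta$.

Now let $\zeta>1/2$. For $z$ on the segment $[r_-,r_+]$, put $x=1-|z|$. We claim that $|1-z|\le3x$ and $x\ge2/(9\ell)$.

- If $\zeta<1$, then $x\ge\bar\beta/2$ and $|1-z|\le\sqrt{\bar\alpha}\le\bar\alpha+\bar\beta\le\frac32\bar\beta$. The inequality $\sqrt{\bar\alpha}\le\frac32\bar\beta$ also gives $\bar\beta\ge4/(9\ell)$.
- If $\zeta\ge1$, then $x=1-z\ge\bar\alpha/(\bar\alpha+\bar\beta)\ge2/(3\ell)$.

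The number $-K_\tau(\lambda)$ is the divided difference of $z\mapsto(1-z)^2z^{\tau-1}$ at $r_\pm$. Its modulus is thus at most the largest modulus of the derivative on the segment. For $\tau>\ell$ we have $\tau\ge3$, and that modulus is at most
$$(6x+9\tau x^2)e^{-x\tau/3}\le\frac C\tau e^{-x\tau/4}\le\frac C\ell e^{-\tau/(18\ell)}.$$
The lemma follows with $\gamma=1-e^{-1/(9\ell)}\ge1/(10\ell)$. ∎

**Proof of Lemma 9.** We have $\zeta=\frac{1+\ell}2\sqrt{\bar\alpha}$ and $\bar\alpha\le\bar\beta\le\zeta^2$. For small $\zeta$, the identity $\sin^2\omega=\bar\alpha(1-\zeta^2)/(1-\bar\beta)$ gives $\omega=\sqrt{\bar\alpha}\,(1+O(\zeta^2))$. By continuity in $\lambda$, every $\omega\in(0,c/\ell]$ is attained, with $\bar\alpha\le2\omega^2$ and $\zeta=O(\ell\omega)$.

Next, $-\log\varrho=\frac12\ell\omega^2(1+O(\zeta^2))$. Since $xe^{-x}$ is bounded on $[0,\infty)$, this gives $\varrho^{t\pm1}=e^{-\ell\omega^2t/2}+O(\zeta^2)$ uniformly in $t\ge1$. Finally, the phases in (15) differ from $\omega t$ by $O(\zeta)$. Substituting these estimates into (15) proves the lemma. ∎
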